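\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{procedure}{Procedure}{\bfseries}{\rmfamily}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\FC}{\mathbf{F}}
\newcommand{\pb}{\mathit{pb}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}\ }

\title{Tight Complexity of Backward Search for Path-Bounded Graph
Transformation Systems with Whole Neighbourhood Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Delzanno and St\"uckrath gave a backward search for graph transformation systems
with universally quantified rules, and proved that it terminates on graphs whose
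paths have length at most $k$. We determine its complexity for every fixed
$k\ge2$. The search decides a lossy version of coverability, which is complete
for the fast-growing class $\FC_{\Omega_{\lfloor k/2\rfloor+1}}$, and it runs
within this bound. Here $\Omega_d$ is a tower of $d$ omegas. Exact coverability
has the same complexity for systems without quantifications whose reachable
graphs respect the path bound. The best previous upper bound for these systems
was $\FC_{\Omega_k}$. More generally, we classify every class of network
topologies that has bounded path length and unbounded degree and is closed under
subgraphs and disjoint unions.
\end{abstract}

\section{Introduction}
A safety proof for a distributed protocol has to cover networks of all sizes and
of many shapes. Graph transformation systems (GTS) suit this task, since they
describe a network as a graph and a protocol step as a rewrite rule. Delzanno
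and St\"uckrath \cite{DS14} extended them to systems (UGTS) in which a rule can
inspect and rewrite the whole neighbourhood of a node. Their main result
\cite[Proposition~2]{DS14} concerns a backward search on the class $\G_k$ of
graphs whose undirected paths have length at most $k$. The search is effective,
it terminates, and it over-approximates the graphs from which an error pattern
can be covered inside $\G_k$. Termination follows from a well-quasi-ordering
argument that gives no bound on the number of rounds. For ordinary GTS on
$\G_k$, Balasubramanian and Schmidt \cite[Theorem~34]{BS26} recently placed
coverability in the fast-growing class $\FC_{\Omega_k}$, where $\Omega_1=\omega$
and $\Omega_{d+1}=\omega^{\Omega_d}$. To our knowledge this is the best bound so
far.

We strengthen both results to a tight one. For every fixed $k\ge2$, the search
runs in time $\FC_{\Omega_{\lfloor k/2\rfloor+1}}$, with quantified rules and
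with hyperedges of any arity. It decides coverability in a semantics where nodes
and edges may be lost, and this problem is
$\FC_{\Omega_{\lfloor k/2\rfloor+1}}$-complete. The same holds for exact
coverability in ordinary GTS whose reachable graphs lie in $\G_k$. Thus the
height of the ordinal tower is roughly halved, and the new class is strictly
smaller than $\FC_{\Omega_k}$ for every $k\ge3$.

The path bound is one case of a general classification. Take any class of
topologies that has bounded path length and unbounded degree and is closed under
subgraphs and disjoint unions. Let $h$ be the largest number such that the class
contains a subdivision of every tree of height $h$. We show that the complexity
on this class is exactly $\FC_{\Omega_{h+1}}$.

The upper bound combines two arguments. First, only those levels of a
depth-first search tree that branch widely contribute to the ordinal. This turns
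each connected graph into a labelled tree of height $h+1$. Second, the
disconnected graphs met by the search would seem to need one more level. We
remove that level by adapting an idea of Lazi\'c and Schmitz \cite{LS16}, using
the fact that an additional component never disables a rule. The lower bound is
a simulation of the nested reset counter systems of \cite{BS26}. The two
theorems are proved in the main text, and the supporting statements in the
appendices.

\section{Preliminaries}\label{sec:prelim}
We use the graph model of \cite{DS14} and the complexity classes of \cite{S16}.

\paragraph{Hypergraph}
Let $\Lambda$ be a finite set of labels, each with an arity. A \emph{graph} $G$
has finite sets of nodes and edges. Each edge has a label and a sequence of
incident nodes whose length is the arity of the label. Parallel edges, repeated
nodes and arity zero are allowed. The size $|G|$ is the number of nodes and
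edges. An \emph{undirected path} of length $j$ is a sequence
$v_0,e_1,v_1,\dots,e_j,v_j$ of distinct nodes and edges with $e_i$ incident to
$v_{i-1}$ and $v_i$. The class $\G_k$ consists of the graphs with no undirected
path longer than $k$.

Morphisms preserve labels and sequences of incident nodes. A partial morphism is
a morphism defined on a subgraph. We write $G\subseteq H$ if there is an
injective morphism from $G$ to $H$, and then say that $H$ \emph{contains} $G$.
Disjoint union is written $G+H$. The \emph{incidence graph} of $G$ has the nodes
and edges of $G$ as vertices and joins each edge to its incident nodes.
Connectedness and components refer to the incidence graph, and connected graphs
are non-empty. Isomorphic graphs are identified.

\paragraph{GTS}
A \emph{rule} is a partial morphism $r\colon L\pto R$, and a GTS is a finite set
of rules. A \emph{match} is an injective morphism $m\colon L\to G$. The result
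of applying $r$ at $m$ is the pushout of $r$ and $m$ \cite{EHK97}, which has the
following description. Call the part of $G$ outside $m(L)$ the \emph{context}.
The result consists of $R$ and the context. A context edge attached to $m(v)$ is
attached to $r(v)$ instead, and it is omitted if $r(v)$ is undefined.

\paragraph{Tree}
Trees are finite, rooted and unordered, and their height is counted in edges.
For vertex-labelled trees, $T\le T'$ means that some injection from $T$ to $T'$
preserves the root, the parent function and the labels. A sequence
$x_1,x_2,\dots$ in a quasi-order is \emph{bad} if $x_i\not\le x_j$ whenever
$i<j$.

\paragraph{Complexity}
Put $\Omega_0=1$ and $\Omega_{d+1}=\omega^{\Omega_d}$. The fast-growing
functions are $F_0(x)=x+1$, $F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$ and
$F_\lambda(x)=F_{\lambda(x)}(x)$, with the standard fundamental sequences. The
class $\mathcal F_{<\alpha}$ contains the functions computable in time bounded
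by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. A quantity is
\emph{$F_\alpha$-bounded in $n$} if it is at most $F_\alpha(p(n))$ for some
$p\in\mathcal F_{<\alpha}$. The class $\FC_\alpha$ contains the problems
decidable in $F_\alpha$-bounded time, and hardness refers to reductions in
$\mathcal F_{<\alpha}$. For $\alpha\ge\omega$, an $F_\alpha$-bound survives
composition with primitive recursive functions on either side, and no
$\FC_\alpha$-hard problem is decidable in $\mathcal F_{<\alpha}$ time
\cite{S16}.

\section{Universally Quantified Rules on Restricted Topologies}
We begin with an example of the rules introduced in \cite{DS14}.

\begin{example}
In the Dining Philosophers model of \cite{DS14}, a philosopher who stops eating
releases all forks in one step. The rule has a core, which changes the state of
the philosopher, and a pattern, which releases one owned fork. The pattern is
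copied until all edges at the philosopher are matched. An edge of any other kind
blocks the rule. So a rule that applies to a graph need not apply to a larger
one.
\end{example}

The next two definitions are those of \cite{DS14}, with the pushouts written
out.

\begin{definition}[Universally quantified rule]
A \emph{universally quantified rule} consists of a rule $r\colon L\pto R$ and
finitely many \emph{quantifications}. A quantification $u$ is a partial morphism
$q_u\colon L_u\pto R_u$, where $L$ is a subgraph of $L_u$. It is defined on $L$,
and it merges no element of $L$ with any other element. We therefore regard $L$
as a subgraph of $R_u$ too. A node of $L$ is \emph{quantified} if it is incident
to an edge of $L_u\setminus L$ for some $u$. Each $u$ must have at least one
such edge. A UGTS is a finite set of universally quantified rules.
\end{definition}

\begin{definition}[Rule application]\label{def:app}
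Every list $u_1,\dots,u_j$ of quantifications, with $j\ge0$ and repetitions
allowed, defines an \emph{instantiation}
$\gamma\colon\overline L\pto\overline R$. The graph $\overline L$ consists of
$L$ and a private copy of $L_{u_i}\setminus L$ for each $i$. The graph
$\overline R$ consists of $R$ and a private copy of $R_{u_i}\setminus L$ for
each $i$. Here an edge attached to $v\in L$ is attached to $r(v)$ instead, and
it is omitted if $r(v)$ is undefined. The map $\gamma$ acts as $r$ on $L$ and as
$q_{u_i}$ on the $i$-th copy, and is undefined where the image was omitted.

We write $G\Rightarrow H$ if $H$ results from applying an instantiation at a
match $m\colon\overline L\to G$ such that no context edge is incident to the
image of a quantified node.
\end{definition}

A GTS is a UGTS without quantifications. Although UGTS are not monotone, the
definition shows at once that
\begin{equation}\label{eq:frame}
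G\Rightarrow H\quad\text{implies}\quad G+K\Rightarrow H+K
\quad\text{for every graph }K.
\end{equation}

We now generalize the path bound. A \emph{topology} is a finite simple
undirected graph. It \emph{occurs} in $G$ if its vertices can be mapped
injectively to nodes of $G$, and its edges injectively to edges of $G$, so that
incidence is preserved.

\begin{definition}[Admissible class]
A class $\C$ of topologies is \emph{admissible} if it has bounded path length
and unbounded degree and is closed under subgraphs and disjoint unions. We write
$\G(\C)$ for the class of graphs in which only members of $\C$ occur.

Let $K_j^t$ be the complete $t$-ary tree of height $j$. The \emph{height}
$h(\C)$ is the largest $j$ such that, for every $t$, the class $\C$ contains a
subdivision of $K_j^t$.
\end{definition}

If the paths in $\C$ have length at most $k$, then
$1\le h(\C)\le\lfloor k/2\rfloor$. Indeed, $\C$ contains all stars, and $K_j^2$
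has a path of length $2j$. The class $\G(\C)$ is contained in $\G_k$ and is
closed under subgraphs and disjoint unions. By Ding's theorem \cite{D92},
topologies of bounded path length are well-quasi-ordered by the subgraph
relation. Hence $\C$ is defined by finitely many forbidden subgraphs, and
membership in $\G(\C)$ can be tested in elementary time.

Bounded path length is necessary for a well-quasi-ordering argument. Without it
a subgraph-closed class contains all paths, and paths with marked ends form an
infinite antichain.

\begin{example}\label{ex:classes}
\begin{enumerate}
\item Let $k\ge2$ and let $\C$ contain all topologies with no path longer than
$k$. Then $\G(\C)=\G_k$. All trees of height $\lfloor k/2\rfloor$ belong to
$\C$, so $h(\C)=\lfloor k/2\rfloor$.
\item The topologies of tree-depth at most $d$, where $d\ge2$, have height
$d-1$. This holds because $K_j^t$ has tree-depth $j+1$ for $t\ge2$, and
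subdividing does not lower the tree-depth.
\item Fix $s\ge1$ and take all subgraphs of disjoint unions of complete
bipartite graphs with $s$ vertices on one side. These are clusters in which $s$
servers share any number of clients. Paths reach length $2s$. But a component
has at most $s$ vertices of degree greater than $s$, so the height is $1$.
\end{enumerate}
\end{example}

\section{A Bound for the Backward Search in UGTS}
From now on we fix an admissible class $\C$ with path bound $k$, and put
$h=h(\C)$ and $\G=\G(\C)$. The input consists of the labels with their arities
in unary, a UGTS, and a finite set $\mathcal E\subseteq\G$ of error graphs. Its
size is denoted by $n$. The decision problems also take an initial graph
$G_0\in\G$.

\begin{definition}[Coverability]
For $G,H\in\G$, a \emph{lossy step} $G\leadsto H$ means that
$G\supseteq G'\Rightarrow H'\supseteq H$ for some $G',H'$. The following
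problems ask whether a graph containing a member of $\mathcal E$ can be reached
from $G_0$:
\begin{itemize}
\item \emph{general coverability}: by steps $\Rightarrow$;
\item \emph{restricted coverability}: by steps $\Rightarrow$ that stay in $\G$;
\item \emph{lossy coverability}: by steps $\leadsto$.
\end{itemize}
\end{definition}

Every positive instance of restricted coverability is a positive instance of
lossy coverability. Some approximation is unavoidable, as restricted
coverability on $\G_k$ is undecidable for $k>2$ \cite[Proposition~5]{KS14}.

Let $\pb(B)$ be the set of minimal graphs $G\in\G$ such that $G\Rightarrow H$
for some $H\supseteq B$. For $\G=\G_k$, the following procedure is the search of
\cite{DS14}. Replacing $\pb(B)$ by any other subset of $\G$ with the same upward
closure leaves its working sets unchanged.

\begin{procedure}[Backward Search]\label{proc}\mbox{}\\
\emph{Input:} A UGTS and a finite set $\mathcal E\subseteq\G$. Let $\W_0$
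consist of the minimal members of $\mathcal E$.\\
\emph{Round:} Let $\W_{i+1}$ consist of the minimal members of
$\W_i\cup\bigcup_{B\in\W_i}\pb(B)$. Stop when $\W_{i+1}=\W_i$.\\
\emph{Result:} The last working set.
\end{procedure}

The first lemma is a quantitative form of the bound on instantiations in
\cite[Proposition~1]{DS14}.

\begin{lemma}\label{lem:small}
Every member of $\pb(B)$ has size at most $n(|B|+1)$.
\end{lemma}

We can therefore compute $\pb(B)$ by enumeration. Let $\U_i$ be the set of
graphs in $\G$ that reach a graph containing a member of $\mathcal E$ in at most
$i$ lossy steps. Put $s_i=(2n)^{i+1}$.

\begin{lemma}\label{lem:rounds}
The set $\U_i$ is upward closed in $\G$, and $\W_i$ is its set of minimal
elements. The members of $\W_i$ have size at most $s_i$, and $\W_i$ is
computable in time elementary in $n+i$.
\end{lemma}

It remains to bound the number of rounds. We do so by turning a long search into
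a long bad sequence of trees of small height. The next lemma handles one
component at a time.

\begin{lemma}\label{lem:enc}
There is an alphabet of size elementary in $n$, and a map $\enc$ from connected
graphs in $\G$ to trees of height at most $h+1$ over this alphabet, with the
following properties. The tree $\enc(C)$ has at most $|C|$ vertices, and
$\enc(C)\le\enc(C')$ implies $C\subseteq C'$.
\end{lemma}

Placing the trees of all components below a new root would give height $h+2$. To
avoid this, we look for components that can be made available in unlimited
supply without shortening all long computations.

Suppose that $\U_0\subsetneq\dots\subsetneq\U_N$ with $N\ge1$. Let $X$ be the
finite set of connected graphs in $\G$ of size at most $s_N$. For
$S\subseteq X$, let $S^*$ be the set of finite disjoint unions of members of
$S$, with repetitions and the empty union allowed. For $G\in\G$ define
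\[
\dist(G)=\min\{i\mid G\in\U_i\},\qquad
\dist_S(G)=\min\{\dist(G+K)\mid K\in S^*\},
\]
where $\min\emptyset=\infty$. Neither value increases when $G$ grows.

\begin{definition}[Slow set]
A set $S\subseteq X$ is \emph{$i$-slow} if $i\le\dist_S(G)<\infty$ for some
$G\in\G$.
\end{definition}

Property~\eqref{eq:frame} provides small witnesses for slowness.

\begin{lemma}\label{lem:witness}
If $S$ is $i$-slow, then $\dist_S(G)=i$ for some $G\in\W_i$.
\end{lemma}

If $S$ is maximal, its witnesses have few components outside $S$. The bound
below depends on $a$, and not on the size of the witness.

\begin{lemma}\label{lem:max}
Let $1\le a\le N$, let $S$ be an inclusion-maximal $a$-slow set, and let
$C\in X$.
\begin{enumerate}
\item If $C\in S$, then all connected subgraphs of $C$ belong to $S$.
\item If $C\notin S$, then some connected subgraph of $C$ of size at most $s_a$
does not belong to $S$.
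\item If $C\notin S$ and $a\le\dist_S(G)<\infty$, then fewer than $s_a$
components of $G$ contain $C$.
\end{enumerate}
\end{lemma}

The last ingredient is a length bound for trees. Such bounds are due to
Balasubramanian and Schmidt \cite{BS26}. Appendix~\ref{app:bad} contains a short
proof of the version we need.

\begin{proposition}\label{prop:bad}
Fix $d\ge1$ and a primitive recursive function $f$. Let $T_1,\dots,T_N$ be a bad
sequence of trees of height at most $d$ over at most $f(n)$ labels, where $T_i$
has at most $f(n+i)$ vertices. Then $N$ is $F_{\Omega_d}$-bounded in $n$.
\end{proposition}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
Let $\C$ be a fixed admissible class of height $h$. For every UGTS and every
finite $\mathcal E\subseteq\G(\C)$, Procedure~\ref{proc} terminates. Its number
of rounds and its running time are $F_{\Omega_{h+1}}$-bounded in $n$. A graph
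$G_0\in\G(\C)$ contains a member of the result if and only if it is a positive
instance of lossy coverability.
\end{theorem}

\begin{proof}
If $\U_{i+1}=\U_i$, then all later sets are equal too. By
Lemma~\ref{lem:rounds} it thus suffices to bound every $N\ge1$ with
$\U_0\subsetneq\dots\subsetneq\U_N$.

\emph{A chain of slow sets.}
The empty set is $N$-slow, and an $i$-slow set is $(i-1)$-slow. As $X$ is
finite, we can choose
\[
S_N\subseteq S_{N-1}\subseteq\dots\subseteq S_1\subseteq S_0=X
\]
such that $S_i$ is a maximal $i$-slow set for $1\le i\le N$. The set $X^*$
contains an error graph, so $\dist_X$ is identically zero and $S_1\ne X$.

Call $a\ge1$ a \emph{change point} if $S_a\ne S_{a-1}$. For $1\le i\le N$, let
$a(i)$ be the last change point that is at most $i$. Then $S_i=S_{a(i)}$. By
parts 1 and 2 of Lemma~\ref{lem:max}, for each change point $a$ we can pick
$C_a\in S_{a-1}\setminus S_a$ with $|C_a|\le s_a$. If $a<b$ are change points,
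then $C_b\in S_{b-1}\subseteq S_a$. Part 1 therefore gives
\begin{equation}\label{eq:change}
C_a\not\subseteq C_b.
\end{equation}

\emph{Witnesses.}
By Lemma~\ref{lem:witness}, choose $G_i\in\W_i$ with $\dist_{S_i}(G_i)=i$ for
$1\le i\le N$. All components of $G_i$ lie in $X$. List those outside $S_i$,
with multiplicity, as $D_{i,1},D_{i,2},\dots$. Let $a=a(i)$, and let $c_a$ be
the number of graphs of size at most $s_a$. By part 2 of Lemma~\ref{lem:max},
each $D_{i,l}$ contains a connected graph outside $S_a$ of size at most $s_a$.
By part 3, each such graph is contained in fewer than $s_a$ components. So the
list has at most $m_a=s_ac_a$ entries.

\emph{One tree for each round.}
For a connected graph $C\in\G$, form a forest $\varphi(C)$ from $\enc(C)$ by
deleting the edges at the root and giving the root a fresh copy of its label.
This forest is non-empty, and its trees have height at most $h$. If the trees of
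$\varphi(C)$ embed into distinct trees of $\varphi(C')$, then
$\enc(C)\le\enc(C')$, and hence $C\subseteq C'$.

Take fresh labels $\diamond,\triangleleft,\triangleright$, and let $a=a(i)$. The
tree $T_i$ has a root labelled $\diamond$ with the following subtrees:
\begin{itemize}
\item every tree of $\varphi(C_a)$, with one leaf $\diamond$ added below its
root;
\item for each $l$, every tree of $\varphi(D_{i,l})$, with $l$ leaves
$\triangleleft$ and $m_a-l$ leaves $\triangleright$ added below its root.
\end{itemize}
Since $h\ge1$, the tree $T_i$ has height at most $h+1$. It has at most
$1+2s_i(m_a+1)$ vertices, which is elementary in $n+i$. The number of labels is
elementary in $n$.

\emph{The sequence is bad.}
Suppose $T_i\le T_j$ with $i<j$. The leaves $\diamond$ force
$\varphi(C_{a(i)})$ into $\varphi(C_{a(j)})$. By~\eqref{eq:change} this gives
$a(i)=a(j)$, which we call $a$. A tree of $\varphi(D_{i,l})$ must go to a tree
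of some $\varphi(D_{j,l'})$ with $l\le l'$ and $m_a-l\le m_a-l'$. Thus $l'=l$,
and $D_{i,l}\subseteq D_{j,l}$ for every entry $D_{i,l}$. The other components
of $G_i$ form a graph $K\in S_a^*$, so $G_i\subseteq G_j+K$. As $S_j=S_a$, we
obtain
\[
j=\dist_{S_j}(G_j)\le\dist(G_j+K)\le\dist(G_i)\le i,
\]
a contradiction. Proposition~\ref{prop:bad} with $d=h+1$ now bounds $N$. \qed
\end{proof}

\section{Optimality}
We show that the bound of Theorem~\ref{thm:upper} is attained, even on instances
where the search makes no approximation.

\subsubsection*{Instances on Which the Search Is Exact}
The following observation is essentially \cite[Theorem~1(ii)]{KS14}.

\begin{lemma}\label{lem:exact}
For a GTS in which all graphs reachable from $G_0$ lie in $\G$, general,
restricted and lossy coverability have the same answer.
\end{lemma}

\subsubsection*{Simulating Nested Counters}
A \emph{nested reset counter system} of order $d$ ($d$-NRCS) \cite{BS26} has a
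finite set $Q$ of states and finitely many transitions. Its configurations are
the $Q$-labelled trees of height at most $d$. A transition selects a path
$v_0,\dots,v_i$ that starts at the root and carries prescribed labels
$p_0,\dots,p_i$. There are two kinds of transition.
\begin{itemize}
\item An \emph{update} specifies $q_0,\dots,q_j$ with $j\le d$. It relabels
$v_l$ by $q_l$ for $l\le\min(i,j)$. If $j>i$, it adds a new path labelled
$q_{i+1},\dots,q_j$ below $v_i$. If $j<i$, it removes the subtree at $v_{j+1}$.
\item A \emph{reset}, for which $i<d$, specifies $p$ and $q_0,\dots,q_i$. It
relabels each $v_l$ by $q_l$ and removes the subtrees at all children of $v_i$
labelled $p$.
\end{itemize}
Coverability asks whether a given configuration can reach one that is $\ge$ a
given target. For each $d\ge1$ this problem is $\FC_{\Omega_d}$-complete
\cite[Theorem~2]{BS26}.

\begin{proposition}\label{prop:lower}
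Coverability for $(h+1)$-NRCS reduces in polynomial time to general coverability
for GTS with labels of arity at most two. The error graph and all graphs
reachable from the initial graph lie in $\G$.
\end{proposition}

Together with the upper bound, this gives the classification.

\begin{theorem}\label{thm:complete}
Let $\C$ be a fixed admissible class of height $h$. The following problems are
$\FC_{\Omega_{h+1}}$-complete:
\begin{enumerate}
\item lossy coverability for UGTS on $\G(\C)$;
\item general coverability for GTS, under the promise that all reachable graphs
lie in $\G(\C)$.
\end{enumerate}
Both are hard already without quantifications and with arities at most two. No
function in $\mathcal F_{<\Omega_{h+1}}$ bounds the number of rounds of
Procedure~\ref{proc}.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:exact}.
Hardness follows from Proposition~\ref{prop:lower} and the same lemma. A bound
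in $\mathcal F_{<\Omega_{h+1}}$ on the number of rounds would, by
Lemma~\ref{lem:rounds}, decide a hard problem in $\mathcal F_{<\Omega_{h+1}}$
time. \qed
\end{proof}

\begin{corollary}
For each fixed $k\ge2$, both problems are
$\FC_{\Omega_{\lfloor k/2\rfloor+1}}$-complete on $\G_k$. For topologies of
fixed tree-depth at most $d$, where $d\ge2$, they are
$\FC_{\Omega_d}$-complete. For the server clusters of Example~\ref{ex:classes}
they are $\FC_{\omega^\omega}$-complete for every fixed number of servers.
\end{corollary}

\section{Conclusions and Related Work}
The worst-case cost of the backward search of \cite{DS14} on an admissible class
depends only on the height of that class. Universal quantifications and
hyperedges of large arity do not raise it. Our classification does not include
classes of bounded degree, such as $\G_0$ and $\G_1$, or classes that are not
closed under disjoint unions. For UGTS the search remains an over-approximation
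of restricted coverability.

The search belongs to the theory of well-structured transition systems
\cite{ACJT96,FS01}, and its treatment of universal guards is a monotonic
abstraction in the sense of \cite{ADR09}. Decidability of coverability for
path-bounded GTS was shown in \cite{BDKSS12}, and the backward search for
ordinary rules was developed in \cite{KS14}. When the bound is part of the
input, coverability is $\FC_{\varepsilon_0}$-complete for path-bounded broadcast
networks \cite{B21} and for depth-bounded processes \cite{B22}. The closest work
for a fixed bound is \cite{BS26}. Besides the bound $\FC_{\Omega_k}$ that we
improve, it provides the hard problem used in our reduction and length bounds
for nested multisets. The latter extend \cite{SS11,R17}.

Several ideas in the proofs have earlier sources. Coding graphs without long
paths by trees is standard since the well-quasi-ordering results of Ding
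\cite{D92} and Meyer \cite{M08}. Blumensath and Courcelle \cite{BC10} studied
decompositions of bounded width and fixed height, and used trees of each height
to separate the levels of a transduction hierarchy. Lemma~\ref{lem:enc} is a
quantitative, order-reflecting decomposition of this kind for hypergraphs, and
the rank in its proof is a variant of the Strahler number. The chain of slow
sets adapts the star-monotone chains of ideals that Lazi\'c and Schmitz
\cite{LS16} used for $\nu$-Petri nets. Finally, simulating a reset by a lossy
transfer to a fresh node parallels the lossy copying used for nested counter
systems in \cite{DT16,DMS26}.

\appendix
\section{Important Properties of Bad Sequences}\label{app:bad}
Write ordinals below $\varepsilon_0$ in Cantor normal form with repetitions,
$\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_r}$, and let
$\|\alpha\|=\sum_i(1+\|\beta_i\|)$. This norm bounds every coefficient of
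$\alpha$ and is additive for the natural sum $\oplus$. We use the following
known result without proof. It is the length function theorem for ordinals
\cite{S14}, combined with the fact that a primitive recursive control does not
change the levels $\alpha\ge\omega$ of the hierarchy \cite[Section~4]{S16}.

\begin{fact}\label{fact}
Fix $d\ge1$ and a primitive recursive function $f$. If
$\Omega_{d+1}>\alpha_0>\dots>\alpha_N$ and $\|\alpha_i\|\le f(n+i)$ for all $i$,
then $N$ is $F_{\Omega_d}$-bounded in $n$.
\end{fact}

We pass from trees to ordinals by the residual method of \cite{SS11,BS26}. Let
$M(A)$ be the set of finite multisets over a quasi-order $A$, where $x\le y$ if
some injection sends each element of $x$ to an element of $y$ above it. For
$\alpha$ as above, let $A(\alpha)$ be the disjoint sum of
$M(A(\beta_1)),\dots,M(A(\beta_r))$, with different summands incomparable. Thus
$A(0)$ is empty, and $A(\alpha\oplus\alpha')$ is the disjoint sum of $A(\alpha)$
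and $A(\alpha')$. The size of an element is $|x|=1+\sum_{z\in x}|z|$.

Write $A/x=\{y\in A\mid x\not\le y\}$. A \emph{reflection} is a map $g$ such
that $|g(y)|\le|y|$ and such that $g(y)\le g(y')$ implies $y\le y'$.

\begin{lemma}\label{lem:residual}
Let $\alpha<\Omega_d$, $b\ge2$ and $x\in A(\alpha)$ with $|x|\le b$. Then
$A(\alpha)/x$ has a reflection into $A(\delta)$ for some $\delta<\alpha$ with
$\|\delta\|\le b^{4d}\|\alpha\|$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being vacuous. Summands that do not
contain $x$ can be kept unchanged. So assume $\alpha=\omega^\beta$ with
$\beta<\Omega_{d-1}$, and let $x=\{x_1,\dots,x_c\}$, where $c<b$. If $c=0$, then
$A(\alpha)/x$ is empty and we take $\delta=0$.

Otherwise $d\ge2$. Let $M(A(\gamma_i))$ be the summand of $A(\beta)$ containing
$x_i$, and write $\beta=\beta_i\oplus\omega^{\gamma_i}$. Induction gives a
reflection $g_i$ of $M(A(\gamma_i))/x_i$ into some $A(\delta_i)$, where
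$\delta_i<\omega^{\gamma_i}$ and
$\|\delta_i\|\le b^{4(d-1)}\|\omega^{\gamma_i}\|$. For $1\le i\le c$ and
$0\le j<c$ put
\[
\beta_{i,j}=\beta_i\oplus\delta_i\oplus
\underbrace{\gamma_i\oplus\dots\oplus\gamma_i}_{j},
\qquad
\delta=\bigoplus_{i,j}\omega^{\beta_{i,j}}.
\]
The ordinals below $\omega^{\gamma_i}$ are closed under $\oplus$ and include
$\gamma_i$. Hence $\beta_{i,j}<\beta$ and $\delta<\alpha$. Moreover,
\[
\|\delta\|\le b^2\bigl(1+(b^{4(d-1)}+b)\|\beta\|\bigr)\le b^{4d}\|\alpha\|.
\]

Let $y\in A(\alpha)/x$. If $y$ had $c$ elements above each $x_i$, a greedy
choice would give $x\le y$. So we can choose $i$ such that the elements of $y$
above $x_i$ are $y_1,\dots,y_j$ with $j<c$. Map $y$ to the following multiset in
the summand $(i,j)$ of $A(\delta)$. Keep the elements of $y$ in $A(\beta_i)$.
Apply $g_i$ to those in $M(A(\gamma_i))/x_i$. Replace each $y_l$ by its own
elements, placed in the $l$-th copy of $A(\gamma_i)$.

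This map does not increase sizes. If the image of $y$ is below that of $y'$,
both have the same pair $(i,j)$, and the injection respects $A(\beta_i)$,
$A(\delta_i)$ and each copy of $A(\gamma_i)$. It therefore gives $y_l\le y'_l$
for each $l$, and an embedding of the remaining elements of $y$ into those of
$y'$. Thus $y\le y'$. \qed
\end{proof}

\proofof{Proposition~\ref{prop:bad}}
We may assume that $f$ is increasing and at least $2$. Let $q=f(n)$, $\tau_0=q$
and $\tau_{j+1}=\omega^{\tau_j}\cdot q$. By induction on $j$, the order
$A(\tau_j)$ is that of the trees of height at most $j$ over $q$ labels, and size
is the number of vertices. Also $\tau_j<\Omega_{j+1}$ and
$\|\tau_j\|\le(2q)^{j+1}$.

Put $\alpha_0=\tau_d$ and apply Lemma~\ref{lem:residual} to $T_1$. The
reflection maps $T_2,\dots,T_N$ to a bad sequence in some $A(\alpha_1)$ with
$\alpha_1<\alpha_0$, without increasing sizes. Repeating this gives
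$\alpha_0>\dots>\alpha_N$ with
\[
\|\alpha_i\|\le(2q)^{d+1}f(n+i)^{4(d+1)i}.
\]
The right side is at most a primitive recursive function of $n+i$, so
Fact~\ref{fact} applies. \qed

\section{Proofs}

\proofof{Lemma~\ref{lem:small}}
Let $G\in\G$ be rewritten to $H$ by an instantiation
$\gamma\colon\overline L\pto\overline R$ at a match $m$, and regard $B$ as a
subgraph of $H$. Keep those copies of quantifications whose private part in
$\overline R$ meets $B$. They define a smaller instantiation
$\gamma'\colon\overline L'\pto\overline R'$. Let $Z$ be the set of context
elements that belong to $B$, and put $G'=m(\overline L')\cup Z$.

We check that $G'$ is a subgraph of $G$. Consider a node incident in $G$ to an
edge of $Z$. If it is a context node, it belongs to $B$ and hence to $Z$.
Otherwise it is $m(v)$, where $\gamma(v)$ is defined and belongs to $B$. If
$v\notin L$, then $v$ is private to some copy. So is $\gamma(v)$, because a
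quantification merges nothing with $L$. That copy was therefore kept, and
$v\in\overline L'$ in either case.

No edge of $Z$ is incident to the image of a quantified node. So $\gamma'$
applies to $G'$, and the result $\overline R'\cup Z$ contains $B$. The number of
kept copies plus $|Z|$ is at most $|B|$, which gives $|G'|\le n+n|B|$. Since
$G'\in\G$, a minimal $G$ equals $G'$. \qed

\proofof{Lemma~\ref{lem:rounds}}
The set $\U_0$ is upward closed in $\G$. If $G\leadsto H$ and
$G\subseteq G''\in\G$, then $G''\leadsto H$. So every $\U_i$ is upward closed.

Suppose $\W_i$ is the set of minimal elements of $\U_i$. A graph $G\in\G$ has a
lossy step into $\U_i$ exactly when $G\supseteq G'\Rightarrow H'\supseteq B$ for
some $B\in\W_i$. This holds exactly when $G$ contains a member of $\pb(B)$ for
some $B\in\W_i$. Hence $\W_{i+1}$ is the set of minimal elements of $\U_{i+1}$.

The size bound follows from Lemma~\ref{lem:small} and $n(s_i+1)\le s_{i+1}$. To
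compute $\pb(B)$, enumerate the graphs $G\in\G$ of size at most $n(|B|+1)$ and
all their successors. Each copy of a quantification needs an edge of its own, so
only instantiations with at most $|G|$ copies can match. The enumeration and all
subgraph tests take elementary time. \qed

\proofof{Lemma~\ref{lem:enc}}
Fix $t\ge2$ such that $\C$ contains no subdivision of $K_{h+1}^t$. Let $r\le n$
bound the arities. A connected graph without nodes is a single edge of arity
zero, and we encode it by one vertex with a label reserved for that edge. For
any other connected $C\in\G$, choose a depth-first search tree $D$ of its
incidence graph, rooted at a node. Nodes and edges of $C$ alternate along the
branches of $D$, so $D$ has height at most $2k+1$. If an edge is incident to a
node, then one of the two is an ancestor of the other.

\emph{Colours.}
The colour of an element $x$ of $D$ records whether $x$ is a node, and its label
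if it is an edge. It also records all pairs $(a,i)$ with the following property:
$x$ and its ancestor at depth $a$ are an edge and the $i$-th node of that edge,
in either order. There are at most $(|\Lambda|+1)2^{(2k+1)r}$ colours.

Let $D'$ be such a tree for $C'$. An injection from $D$ to $D'$ that preserves
the root, parents and colours is an injective morphism from $C$ to $C'$. Indeed,
it preserves depths and ancestors, and every incidence is recorded at the deeper
of its two elements.

\emph{Ranks.}
We assign ranks from the leaves upwards. Let $\mu$ be the largest rank of a
child of $x$, with $\mu=0$ if there is no child. If $x$ is an edge, its rank is
$\mu$. If $x$ is a node, its rank is $\mu+1$ when $\mu=0$ or when at least $t$
children have rank $\mu$, and it is $\mu$ otherwise. Ranks never increase along
a branch.

We claim that if a node $v$ has rank $j+1$, then a subdivision of $K_j^t$ occurs
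in $C$. Its root is a node $v'$ in the subtree of $v$, and it uses only elements
in the subtree of $v'$. For $j=0$ take $v'=v$. For $j\ge1$ let $v'$ be a deepest
node of rank $j+1$ in the subtree of $v$. No child of $v'$ has rank $j+1$, since
it would have a child of that rank. So $v'$ has $t$ children of rank $j$. Each
of them has a child of rank $j$, which is a node. By induction we find a
subdivision of $K_{j-1}^t$ in the subtree of each of these $t$ nodes. Join their
roots to $v'$ along $D$. The joining paths lie below distinct children of $v'$
and meet the smaller subdivisions only in their roots. So no node or edge is
used twice, and the claim follows.

By the choice of $t$, all ranks lie in $\{0,\dots,h+1\}$.

\emph{Blocks.}
A \emph{block} is a maximal connected part of $D$ of constant rank. Within its
block, an edge has at most $r$ children and a node has fewer than $t$. So a
block has at most $w=(r+t)^{2k+1}$ elements. Contract every block to a vertex.
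Ranks strictly decrease along the branches of the resulting tree, so it has
height at most $h+1$. This tree is $\enc(C)$.

To label it, number the elements of each block consecutively. The label of a
block lists, for each number, the colour of that element and the number of its
parent in $D$, if it has one. It also says which element is topmost. The parent
of that element lies in the parent block, and all other parents lie in the block
itself. The number of labels is elementary in $n$.

Given an embedding $\enc(C)\le\enc(C')$, map each element of a block to the
element with the same number in the image block. This injection from $D$ to $D'$
preserves the root, parents and colours. Hence $C\subseteq C'$. \qed

\proofof{Lemma~\ref{lem:witness}}
Suppose $\dist_S(G)=j$ with $0<j<\infty$. Choose $K\in S^*$ with
$\dist(G+K)=j$, and a step $G+K\leadsto H$ with $\dist(H)=j-1$. For every
$K'\in S^*$, property~\eqref{eq:frame} and closure of $\G$ under disjoint unions
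give $G+K+K'\leadsto H+K'$. Hence
\[
j\le\dist(G+K+K')\le1+\dist(H+K'),
\]
and so $\dist_S(H)=j-1$. Repeating this step, we find a graph $G$ with
$\dist_S(G)=i$.

Now choose $K\in S^*$ and $B\in\W_i$ with $B\subseteq G+K$. Then
\[
i=\dist_S(G)\le\dist_S(G+K)\le\dist_S(B)\le\dist(B)\le i.
\]
So $B$ is the required witness. \qed

\proofof{Lemma~\ref{lem:max}}
For part 1, adding a connected subgraph of a member of $S$ to $S$ does not
change $\dist_S$. By maximality it already belongs to $S$.

For parts 2 and 3, let $C\notin S$, and let $G$ be any graph with
$a\le\dist_S(G)<\infty$. Such a graph exists because $S$ is $a$-slow. The value
$\dist_{S\cup\{C\}}(G)$ is finite, so by maximality it is less than $a$. Hence
there are $K\in S^*$ and $B\in\W_{a-1}$ with
\[
B\subseteq G+K+C+\dots+C.
\]
Fix such an embedding. We have $|B|\le s_a$, and each component of $B$ lies
within one component of the right side.

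Suppose all connected subgraphs of $C$ of size at most $s_a$ belong to $S$. Then
the components of $B$ inside the added copies of $C$ form a graph $K'\in S^*$,
and $B\subseteq G+K+K'$. This contradicts $\dist_S(G)\ge a$ and proves part 2.

Suppose at least $s_a$ components of $G$ contain $C$. The graph $B$ meets at
most $s_a$ components in total. So the added copies of $C$ that it meets can be
replaced by distinct components of $G$ that contain $C$ and are not met by $B$.
Then $B\subseteq G+K$, which gives the same contradiction and proves part 3.
\qed

\proofof{Lemma~\ref{lem:exact}}
By assumption, general coverability implies restricted coverability, which
implies lossy coverability. For the converse, consider an ordinary rule that
rewrites $G$ to $H$. It applies at the same match to any graph containing $G$.
Only the context grows, so the result contains $H$. By induction, every lossy
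computation from $G_0$ is accompanied by an ordinary one whose graphs contain
the corresponding graphs of the lossy one. \qed

\proofof{Proposition~\ref{prop:lower}}
\emph{Uniform subdivisions.}
Call a subdivided tree \emph{uniform of type} $(\ell_1,\dots,\ell_j)$ if each
edge from depth $i-1$ to depth $i$ is replaced by a path of length $\ell_i$. A
subdivision of $K_j^{tk^j}$ whose replacing paths have length at most $k$
contains a uniform subdivision of $K_j^t$ with the same root. This follows by
induction on $j$. Each child of the root provides a uniform subdivision of
$K_{j-1}^t$. Together with the path to that child it determines one of at most
$k^j$ types, so $t$ children agree.

Some type $(\ell_1,\dots,\ell_h)$ therefore occurs in $\C$ for infinitely many
$t$. By the closure properties, $\C$ contains every forest whose components are
subgraphs of uniform trees of this type. We fix the type. An \emph{$i$-link} is
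a directed path of $\ell_i$ binary edges, all with one fixed label, whose inner
nodes have no other incident edges.

\emph{Configurations.}
We encode a configuration of an $(h+1)$-NRCS as follows. A vertex at depth at
most $h$ with state $q$ becomes a node with a unary edge labelled $q$. A vertex
at depth $i$ with $1\le i\le h$ is joined to its parent by an $i$-link directed
away from the root. A vertex at depth $h+1$ with state $q$ becomes a unary edge
labelled $\hat q$ at its parent. The root carries an additional unary edge
$\mathit{root}$.

The initial graph and the error graph are the encodings of the initial and
target configurations. An embedding between encodings maps the mark
$\mathit{root}$ to itself and follows the links. So one encoding is contained in
another exactly when the configurations are related by $\le$.

\emph{Updates.}
An update becomes one rule. It matches the mark $\mathit{root}$ and the encoding
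of the selected path, changes the states, and creates the new vertices if there
are any. To remove the subtree at $v_{j+1}$, it deletes the link to $v_{j+1}$
with its inner nodes, or the unary edge representing $v_{j+1}$ if $j=h$. A
detached subtree remains as a separate component.

\emph{Resets.}
A reset $\theta$ with data $p_0,\dots,p_i$, $p$ and $q_0,\dots,q_i$, where
$i\le h$, uses three new unary marks $\mathit{src}_\theta$,
$\mathit{dst}_\theta$ and $\mathit{wait}_\theta$. It is simulated by three kinds
of rule.
\begin{enumerate}
\item The \emph{start} rule matches $\mathit{root}$ and the path
$v_0,\dots,v_i$. It relabels $v_0,\dots,v_{i-1}$ and creates a node $v'$ with
state $q_i$. If $i\ge1$, it replaces the link from $v_{i-1}$ to $v_i$ by a link
from $v_{i-1}$ to $v'$. It deletes $\mathit{root}$, and marks $v_i$ with
$\mathit{src}_\theta$ and $v'$ with $\mathit{dst}_\theta$. It puts
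$\mathit{wait}_\theta$ on $v_0$ if $i\ge1$, and on $v'$ if $i=0$.
\item For each state $q\ne p$, a \emph{move} rule transfers one child with state
$q$ from the node marked $\mathit{src}_\theta$ to the node marked
$\mathit{dst}_\theta$. If $i<h$, it deletes one $(i+1)$-link and creates
another. If $i=h$, it moves one edge $\hat q$.
\item The \emph{finish} rule deletes the three marks and puts $\mathit{root}$ in
the place of $\mathit{wait}_\theta$.
\end{enumerate}
The construction takes polynomial time.

\emph{Correctness.}
By induction, a reachable graph carries either one mark $\mathit{root}$ or the
three marks of one reset, and no other marks. Every component of every left-hand
side contains a mark, so unmarked components are never touched again. When
$\mathit{root}$ is present, its component encodes a configuration.

The move rules reattach a subtree at its original depth. So the binary edges of
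each component always form a subgraph of a uniform tree of the fixed type. Unary
edges contribute no edge to a topology. Hence all reachable graphs lie in $\G$,
and so does the error graph.

Updates are simulated exactly. A completed reset phase yields a configuration
$\le$ the true result, with equality if all eligible children were moved. Every
run of the NRCS therefore has an exact simulation.

Conversely, NRCS are monotone: a transition enabled in $T$ is enabled along the
corresponding path in any $T'\ge T$, and the results are again related by $\le$.
So each configuration encoded in a reachable graph with the mark $\mathit{root}$
is $\le$ a reachable configuration of the NRCS. The error graph is connected and
contains that mark. It is thus coverable if and only if the target configuration
is. \qed

\end{document}
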